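# A SQUARE-ROOT MEMORY LAW FOR ANALYTIC NETWORK FLOWS THAT SOLVE LINEAR COMPLEMENTARITY PROBLEMS ON SWITCHING GRAPHS

Claude

*Autonomous unpublished manuscript*

We study how many real states an agent needs when $N$ agents solve a positive definite linear complementarity problem of dimension $n\le N$ with additively split data. The continuous-time flow must stay bounded and converge to the exact solution from every initial state, while the network switches among connected graphs. Agents may use labels and a periodic clock. For flows that are real analytic wherever all estimates are positive, the answer is of order $\sqrt{nN}$. At least $\sqrt{nN}/5-1$ states are necessary, even for averaging and however slowly the graph switches. Given bounds on the norms and the definiteness of the matrices, $23\sqrt{nN}$ states suffice for exponential convergence. Linear flows need order $nN$ states, and so do flows with a graph-independent equilibrium that is continuous in the data.

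*Keywords:* distributed algorithm, linear complementarity problem, switching graph, initialization-free algorithm, memory lower bound

*Classification:* 90C33, 68W15, 93A14

## 1. INTRODUCTION

A distributed algorithm is expected to be scalable, robust and correct [14]. In particular, the memory of an agent should not grow with the network, the links should be allowed to change, and an error in the state should not spoil the answer. For consistent linear equations distributed by rows, the flows of Shi, Anderson and Helmke [20] meet these demands, because the solution lies in the intersection of the agents' own solution sets.

Liang and Zeng [15] considered linear complementarity problems (LCPs) whose data are sums of private data, and pointed out that this intersection property is lost. Their flow has $2n$ states per agent and needs no special initialization, but its graph is fixed. This raises the question of what it costs to allow switching graphs when the intersection property fails.

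The standard smooth designs give up one of the two kinds of robustness. The methods in [13, 18, 21] tolerate switching, but rely on a conserved quantity that must be initialized correctly. Those in [10, 15, 22] forget their initial state, but their steady state depends on the graph. Both kinds are obtained by storing a vector for every agent, which takes order $nN$ states. Related results concern other models. Di Luna and Viglietta [8] give self-stabilizing algorithms for anonymous dynamic networks, with inputs from a finite alphabet and memory polynomial in $N$. Memory lower bounds are known for clock synchronization [4], and time lower bounds for averaging with one state per agent [19]. We know of no earlier bound on the state dimension of general nonlinear flows with labelled agents.

In this paper, we determine this dimension up to a constant factor, for $n\le N$ and for flows that are analytic where no sign constraint is active.

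- Every bounded, exact and initialization-free flow of this kind needs at least $\sqrt{nN}/5-1$ states per agent on switching graphs (Theorem 3.6). No convergence rate is assumed. The bound already holds for averaging, so it also applies to distributed optimization and least squares.
- A flow with at most $23\sqrt{nN}$ states converges exponentially for all positive definite LCPs obeying known bounds (Theorem 3.3). It uses labels and a periodic clock, both of which the lower bound permits.
- Saving memory requires nonlinearity and internal motion. Linear flows, and flows with a graph-independent equilibrium that is continuous in the data, need order $nN$ states (Theorem 3.7).

Splicing two executions along a cut is a classical idea [2, 9, 16], and invariant manifolds of analytic vector fields go back to Nagano [17]. The difficulty here is that the states at the cut keep moving and can carry different information at different times. We show that $O(d)$ agents with $d$ states each determine all that can cross the cut. Our algorithm borrows the mixing of linear equations from algebraic gossip [7] and the use of a symmetric matrix from Blom [3]. Arranging data in a square array also underlies a protocol in [1].

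Section 2 collects the tools and states the problem. Section 3 contains the algorithm and the lower bounds, Section 4 illustrates them, and Section 5 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

This section fixes the notation and the class of flows.

### 2.1. Notations and preliminaries

The $l$th entry of a vector $y$ is $y[l]$. We write $y^+=\max\{y,0\}$ componentwise and $y^-=y^+-y$. A vector is positive if all its entries are. The $k$th unit vector is $e_k$, the $k$th column of a matrix $S$ is $S_k$, and $\delta_{ij}$ is the Kronecker symbol. Norms are Euclidean.

Graphs are undirected, with nodes $1,\dots,N$. If $J_i$ is the neighbor set of $i$ and $L$ is the Laplacian, we write $(Lx)_i=\sum_{j\in J_i}(x_i-x_j)$. There are finitely many connected graphs, so some $\rho=\rho(N)>0$ satisfies

$$L+e_ie_i^T\succeq\rho I\quad\text{for every connected graph and every } i. \tag{1}$$

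The Rado–Horn theorem [12] states that a finite family of vectors splits into two linearly independent families if and only if every subfamily $E$ satisfies $|E|\le2\operatorname{rank}E$. We use the following consequence.

**Lemma 2.1.** Among any $2d$ vectors in $\mathbb R^d$, $d\ge1$, there are disjoint subfamilies $C$ and $D$ with the same span, such that $|C|\le d$ and $D\ne\emptyset$.

*Proof.* If one vector is zero, let it form $D$ and take $C=\emptyset$. Otherwise, choose a minimal nonempty subfamily $E$ with $|E|\ge2\operatorname{rank}E$. Its nonempty proper subfamilies satisfy $|E'|<2\operatorname{rank}E'$. Deleting one element therefore gives $|E|=2\operatorname{rank}E$. The Rado–Horn theorem splits $E$ into two independent families, and both must be bases of its span. □

### 2.2. Problem formulation

The problem LCP$(q,M)$ asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$

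As in [15], $M=\sum_iM_i$ and $q=\sum_iq_i$, and agent $i$ knows $(M_i,q_i)$.

**Assumption 1.** $\|M_i\|\le1$ for all $i$, and $z^TMz\ge\mu N\|z\|^2$ for all $z$, where $\mu\in(0,1]$ is known.

**Assumption 2.** The graph $\mathcal G(t)$ is connected at every time. It is piecewise constant, and each piece lasts at least a given time $\tau>0$.

Under Assumption 1 there is a unique solution $z^*$ [6, Theorem 3.1.6]. The individual $M_i$ may be indefinite. Signals satisfying Assumption 2 are called *admissible*. None of our bounds depends on $\tau$.

A *network flow with $d$ states* has the form

$$\dot\xi_i\in f_i^{J_i(t)}\big(t,\zeta_i,(\zeta_j)_{j\in J_i(t)}\big),\qquad z_i=h_i(t,\zeta_i). \tag{2}$$

Here $\xi_i$ lies in a closed subset of $\mathbb R^d$, $d\ge1$, and $\zeta_i$ consists of $\xi_i$ and the data of agent $i$. The maps may depend arbitrarily on $N$, on $i$ and on the neighbor set. They are periodic in $t$ with a common period, which includes the autonomous case, so we regard $t$ as a point of a circle $\mathbb T$. The outputs $h_i$ are continuous. Solutions exist from every initial time and state, and all of them extend to all later times.

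**Definition 2.2.** The flow (2) *solves the problem* if, for all data satisfying Assumption 1, all admissible signals, and all initial times and states, every solution is bounded and $z_i(t)\to z^*$ for all $i$.

Our lower bounds use only the *averaging data*

$$M_i=I,\qquad q_i=-u_i,\qquad u_i>0, \tag{3}$$

for which $z^*=\bar u:=\frac1N\sum_iu_i$. For these data we write $\zeta_i=(\xi_i,u_i)$. Let $\mathcal O$ be the set of points $p=(t,\zeta_1,\dots,\zeta_N)$ at which all outputs are positive.

**Definition 2.3.** The flow is *analytic* if $\mathcal O$ is open in $\mathbb T\times(\mathbb R^d\times\mathbb R^n)^N$ and all $f_i^J$ and $h_i$ are single-valued and real analytic on $\mathcal O$. It is *linear* if, in addition, they agree on $\mathcal O$ with maps that are affine in $(\xi,u)$ and have coefficients analytic on $\mathbb T$.

No smoothness is required outside $\mathcal O$, so projections and normal cones that enforce $z_i\ge0$ are allowed. For example, the flow of [15],

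$$\dot x_i\in-(M_ix_i+q_i)-\gamma(Lx)_i-(L\lambda)_i-\mathcal N_{\mathbb R^n_+}(x_i),\qquad\dot\lambda_i=(Lx)_i,\qquad z_i=x_i, \tag{4}$$

where $\mathcal N$ denotes the normal cone, is linear in this sense.

## 3. MAIN RESULTS

We first construct and analyze the algorithm, and then show that its dimension has the least possible order.

### 3.1. Distributed algorithm

Let $n\le N$, and put

$$F_i(y)=M_iy^++q_i-y^-,\qquad \bar F=\frac1N\sum_iF_i .$$

The point $y^*=z^*-(Mz^*+q)/N$ satisfies $\bar F(y^*)=0$ and $(y^*)^+=z^*$. Agent $i$ keeps an estimate $x_i$ of $y^*$, and the task is to add the vectors $F_i(x_i)$.

Set $g=\lceil\sqrt{N/n}\,\rceil$, $r=ng$ and $m=r+\lceil N/g\rceil$. Then $r\le2\sqrt{nN}\le2N$ and $m\le4\sqrt{nN}$. Divide the agents into $m-r$ nonempty groups of size at most $g$. Stack the vectors $F_i(x_i)$ of each group, pad with zeros, and use the results as the columns of an $r\times(m-r)$ matrix $U$. Define the symmetric matrix

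$$S=\begin{bmatrix}0&U\\U^T&0\end{bmatrix}\in\mathbb R^{m\times m}.$$

No agent stores $S$. Agent $i$ *keeps* the column of $S$ that belongs to its group, and at most two of the first $r$ columns. We arrange that every column $l$ has a keeper, and fix one such agent $i_l$. The state of agent $i$ consists of

- the estimate $x_i\in\mathbb R^n$;
- a copy $c_{ik}\in\mathbb R^m$ of $S_k$, for each column $k$ that it keeps;
- a *probe* $(a_i,b_i)\in\mathbb R^m\times\mathbb R^m$, intended to satisfy $b_i=Sa_i$;
- an estimate $w_i\in\mathbb R^r$ of the row sums of $U$.

Hence

$$d\le n+5m+r\le23\sqrt{nN}. \tag{5}$$

The relation $b=Sa$ survives linear combinations. Correct probes can therefore be mixed over any graph without error, although a probe is much smaller than $S$. We use three kinds of vector fields, in which all variables not mentioned have zero velocity:

$$\begin{aligned}
\text{Load}(i,k,l):\quad&\dot c_{ik}[l]=S_k[l]-c_{ik}[l];\\
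\text{Write}(i,k):\quad&\dot a_j=-(La)_j+\delta_{ij}(e_k-a_j),\quad \dot b_j=-(Lb)_j+\delta_{ij}(c_{ik}-b_j)\quad\text{for all }j;\\
\text{Read}(k,l):\quad&\dot c_{jl}[k]=b_j[l]-a_j^Tc_{jl}\quad\text{for all keepers $j$ of }l.
\end{aligned}$$

Every unordered pair $\{k,l\}$, with $k=l$ allowed, can be ordered so that some keeper $i$ of $k$ knows $S_k[l]$. Indeed, this entry is either identically zero or an entry of some $F_i(x_i)$. For each pair in turn, list the five fields

$$\text{Load}(i,k,l),\quad\text{Write}(i,k),\quad\text{Read}(k,l),\quad\text{Write}(i_l,l),\quad\text{Read}(l,k). \tag{6}$$

Append $\text{Write}(i_1,1)$ at the very end, and call the whole list $Y_1,\dots,Y_Q$. Let $\Sigma:\mathbb R^r\to\mathbb R^n$ add the $g$ blocks of length $n$. The algorithm is

$$\begin{cases}
(\dot a,\dot b,\dot c)=\sum_{\nu=1}^Q\beta_\nu(t)Y_\nu,\\
\dot w_i[l]=-(Lw)_i[l]+\delta_{i,i_l}\big(\mathbf 1^Tc_{il}-w_i[l]\big),\qquad l\le r,\\
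\dot x_1=-\frac{\varepsilon}{N}\Sigma w_1,\qquad\dot x_i=-(Lx)_i\quad(i\ne1),\\
z_i=x_i^+ .
\end{cases} \tag{7}$$

Each agent uses only its own data and the states of its current neighbors. The gains $\beta_\nu$ are trigonometric polynomials, chosen in the next lemma.

Define the errors $\theta_j=b_j-Sa_j$ and $\eta_{jk}=c_{jk}-S_k$. If $S$ is constant, its symmetry turns the three fields into

$$\dot\eta_{ik}[l]=-\eta_{ik}[l];\qquad \dot\theta_j=-(L\theta)_j+\delta_{ij}(\eta_{ik}-\theta_j);\qquad\dot\eta_{jl}[k]=\theta_j[l]-a_j^T\eta_{jl}. \tag{8}$$

The equation for $a$ involves no other state. Thus, for a given $a(\cdot)$, the errors obey a linear system, whose transition matrix we denote by $\Phi(t,s)$.

**Lemma 3.1.** There are nonnegative trigonometric polynomials $\beta_\nu$ with a common period, and constants $K,\sigma>0$, all depending only on $n$ and $N$, with the following properties for every admissible signal.

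1. $a(t)$ is bounded and remains in $\mathcal A=[-1,2]^{mN}$ from some time $t_1$ on. The waiting time is bounded in terms of the initial value of $a$.
2. $\|\Phi(t,s)\|\le Ke^{-\sigma(t-s)}$ for $t\ge s\ge t_1$.

*Proof.* For any nonnegative gains, the cubes $\mathcal A$ and $[0,1]^{mN}$ are forward invariant for $a$.

First let $\beta_\nu$ be the $QT$-periodic indicator $\chi_\nu$ of $[(\nu-1)T,\nu T)$, so that the fields act one after another. Let $a(0)\in\mathcal A$. As $T\to\infty$, the linear map of each stage on $(\theta,\eta)$ has a limit, uniformly in $a(0)$ and in the signal:

- Load$(i,k,l)$ tends to the assignment $\eta_{ik}[l]:=0$.
- By (1), Write$(i,k)$ tends to $\theta_j:=\eta_{ik}$ for all $j$. It also leaves $a_j=e_k+O(e^{-\rho T})$.
- Read$(k,l)$ follows such a Write, and $a$ is constant during it. By (8), it tends to $\eta_{jl}[k]:=\theta_j[l]$ for all keepers $j$ of $l$.

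In the limit, the first three stages of (6) set $\eta_{jl}[k]=0$ for all keepers of $l$. The last two set $\eta_{jk}[l]=0$ for all keepers of $k$. No other entry of $\eta$ changes. After all pairs have been treated, $\eta=0$, and the final Write gives $\theta=0$. We can therefore fix $T$ so that $\|\Phi(QT,0)\|\le1/4$.

Now let $\beta_\nu$ be a Fejér mean of $\chi_\nu$. It takes values in $[0,1]$, has the same integral over a period, and can be made arbitrarily close to $\chi_\nu$ in $L^1$. For gains in $[0,1]$, solutions with $a(0)\in\mathcal A$ and $\|(\theta,\eta)(0)\|\le1$ stay in one bounded set during a period. Only finitely many polynomial vector fields are involved. By Gronwall's inequality, replacing $\chi_\nu$ by $\beta_\nu$ changes the endpoint by at most a constant times $\sum_\nu\|\beta_\nu-\chi_\nu\|_{L^1}$, uniformly in the signal. Means of sufficiently high order thus give $\|\Phi(QT,0)\|\le1/2$. The same bound holds on every period that starts with $a\in\mathcal A$.

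By (1), the distance between two solutions of the $a$-equation never increases, and it shrinks by a factor of at most $e^{-\rho T}$ in each period. Comparison with a solution in $[0,1]^{mN}$ proves statement 1. Statement 2 follows from the contraction over each period and the boundedness of the coefficients. □

### 3.2. Convergence analysis

We begin with the centralized dynamics. The Lyapunov function below is of the type used in [11].

**Lemma 3.2.** Under Assumption 1, there are $K,\sigma>0$, depending only on $\mu$, such that the solutions of $\dot y=-\bar F(y)+\omega(t)$ satisfy

$$\|y(t)-y^*\|\le Ke^{-\sigma t}\|y(0)-y^*\|+K\int_0^te^{-\sigma(t-s)}\|\omega(s)\|\,ds .$$

*Proof.* Put $\Delta=y-y^*$ and $\Delta'=y^+-z^*$. Then $\dot\Delta=-\Delta+(I-M/N)\Delta'+\omega$ and $\Delta^T\Delta'\ge\|\Delta'\|^2$. The function

$$B(y)=\tfrac12\|y^+\|^2-\tfrac12\|z^*\|^2-\Delta^Tz^*$$

has gradient $\Delta'$ and satisfies $0\le B\le\frac12\|\Delta\|^2$. Along solutions,

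$$\dot B\le-\mu\|\Delta'\|^2+\|\Delta\|\|\omega\|,\qquad \tfrac{d}{dt}\tfrac12\|\Delta\|^2\le-\tfrac12\|\Delta\|^2+2\|\Delta'\|^2+\|\Delta\|\|\omega\| .$$

Hence $V=\frac12\|\Delta\|^2+\frac2\mu B$ satisfies $\frac12\|\Delta\|^2\le V\le\frac3{2\mu}\|\Delta\|^2$ and $\dot V\le-\frac12\|\Delta\|^2+\frac3\mu\|\Delta\|\|\omega\|$. Integrating the resulting inequality for $\sqrt V$ gives the claim. □

We can now close the loop.

**Theorem 3.3.** Let $n\le N$, and let Assumptions 1–2 hold. There is $\varepsilon^*>0$, depending only on $n$, $N$ and $\mu$, such that for $0<\varepsilon\le\varepsilon^*$ algorithm (7) is an analytic flow with at most $23\sqrt{nN}$ states that solves the problem. Moreover, from any initial time $t_0$,

$$\|z_i(t)-z^*\|\le K_0e^{-\kappa(t-t_0)} .$$

The rate $\kappa>0$ depends only on $n,N,\mu,\varepsilon$. The constant $K_0$ depends, in addition, only on bounds for the $q_i$ and the initial state.

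*Proof.* For the data (3), $F_i(y)=y-u_i$. The right-hand side of (7) is then polynomial in the states and in $u$, and $z_i=x_i$ on $\mathcal O$. So the flow is analytic. For general data, $a$ is bounded and the remaining equations are globally Lipschitz. Solutions therefore exist for all time, and the state at the time $t_1$ of Lemma 3.1 is bounded in terms of the $q_i$ and the initial state.

Consider $t\ge t_1$ and the errors

$$E_1=(x_i-x_1)_{i\ge2},\qquad E_2=(\theta,\eta),\qquad E_3=\big(w_i[l]-\mathbf 1^TS_l\big)_{i,\ l\le r}.$$

Below, constants depend only on $n,N,\mu$. Each $F_i$ is 2-Lipschitz, so almost everywhere $\|\dot S\|=O(\|E_1\|+\|\dot x_1\|)$. Each error obeys a forced linear system:

- $E_1$ is governed by $L$ with its first row and column deleted, with forcing $O(\|\dot x_1\|)$;
- $E_2$ is governed by $\Phi$, with forcing $O(\|\dot S\|)$;
- $E_3$ is governed by the matrices $L+e_{i_l}e_{i_l}^T$, with forcing $O(\|E_2\|+\|\dot S\|)$.

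By (1) and Lemma 3.1, all three are exponentially stable, uniformly in the signal. With $E=(E_1,E_2,E_3)$, we also have

$$\dot x_1=-\varepsilon\big(\bar F(x_1)+O(\|E\|)\big). \tag{9}$$

Let $\sigma$ be the least of these three rates and the rate in Lemma 3.2. For $\varepsilon\le1$, put $\kappa=\sigma\varepsilon/2$ and $\|v\|_*=\sup_{t_1\le s\le t}e^{\kappa(s-t_1)}\|v(s)\|$. The cascade above, Lemma 3.2 in the time scale $\varepsilon t$, and (9) give, respectively,

$$\begin{aligned}
\|E\|_*&\le K\big(\|E(t_1)\|+\|\dot x_1\|_*\big),\\
\|x_1-y^*\|_*&\le K\big(\|x_1(t_1)-y^*\|+\|E\|_*\big),\\
\|\dot x_1\|_*&\le K\varepsilon\big(\|x_1-y^*\|_*+\|E\|_*\big),
\end{aligned}$$

where $K$ is independent of $\varepsilon$ and $t$. For small $\varepsilon$, these inequalities bound all three weighted norms independently of $t$. Thus $E\to0$ and $x_i\to y^*$ at rate $\kappa$. Since $a$ and $S$ are bounded, so is the whole state. □

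### 3.3. Lower bound for analytic flows

In this subsection, (2) is any analytic flow that solves the problem, and the data are (3). Each connected graph $\mathcal G$ defines an analytic vector field $X_{\mathcal G}$ on $\mathcal O$, with $\dot t=1$ and $\dot u=0$. We first find a manifold on which the outputs stay exact under all switching.

**Lemma 3.4.** There is a nonempty analytic submanifold $W\subset\mathcal O$ such that

1. every $X_{\mathcal G}$ is tangent to $W$;
2. $h_i=\bar u$ on $W$ for all $i$;
3. the projection $u:W\to\mathbb R^{nN}$ is a submersion.

If the flow is linear, $W$ can be chosen so that each of its fibers over $t$ is open in an affine space.

*Proof.* Call $\max_i\|h_i-\bar u\|$ the *error*. Call a point *exact* if the error vanishes along every solution from it, under every admissible signal.

*Step 1: for every $u$ there is an exact point.* Fix $u$. Say that $p'$ is reachable from $p$ if some solution leads from $p$ to $p'$ through finitely many pieces, each of length at least $\tau$. If every reachable set were unbounded, concatenation would give an unbounded solution. So the reachable set of some point $p_0$ has compact closure $\mathcal K$.

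Suppose that no point of $\mathcal K$ is exact, and let $p\in\mathcal K$. Either the error is positive at $p$, or some signal makes it positive while the solution is still in $\mathcal O$, because points of zero error lie in $\mathcal O$. By continuous dependence, there are a neighborhood of $p$, a finite admissible signal and a number $\delta>0$ such that this signal produces an error of at least $\delta$ from every point of the neighborhood. Finitely many such neighborhoods cover $\mathcal K$. Starting at $p_0$, apply the corresponding signals one after another. Each ends in $\mathcal K$ and lasts at least $\tau$. The error then does not tend to zero, a contradiction.

*Step 2: an invariant analytic set.* Let $Z\subset\mathcal O$ be the common zero set of the components of all $h_i-\bar u$ and of all their iterated derivatives along the fields $X_{\mathcal G}$. By Taylor expansion in time, $Z$ is invariant under the local flow of each $X_{\mathcal G}$.

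Every exact point $p$ lies in $Z$. Indeed, the solution from $p$ under a fixed graph $\mathcal G$ stays in $\mathcal O$, is analytic in time, and consists of exact points after time $\tau$. If an analytic function $\varphi$ vanishes at all exact points, it therefore vanishes along this whole solution, and $X_{\mathcal G}\varphi(p)=0$. Induction on the number of derivatives proves the assertion. By Step 1 and invariance, $Z$ contains points with any prescribed $(t,u)$.

*Step 3: a manifold.* Let $Z'$ consist of those points of $Z$ all of whose neighborhoods in $Z$ have a $u$-image of positive Lebesgue measure. The set $Z\setminus Z'$ is a countable union of sets with null image. Hence $Z'\neq\emptyset$, and every nonempty relatively open subset of $Z'$ has a non-null image. The local flows preserve $Z$ and $u$, so they preserve $Z'$.

Choose an open set $\Omega\subset\mathcal O$ meeting $Z'$ and a connected analytic submanifold $W$ with $Z'\cap\Omega\subset W\subset\Omega$, such that $\dim W$ is least among all such choices. After shrinking, $W$ is the zero set of an analytic submersion $\psi$ on $\Omega$.

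An analytic function on $W$ that vanishes on $Z'\cap\Omega$ must be zero. Otherwise, take a point of $Z'\cap\Omega$ where its order of vanishing $j\ge1$ is least. In local coordinates, some derivative of order $j-1$ has a nonzero gradient there and vanishes at all nearby points of $Z'$. Its zero set contradicts the minimality of $\dim W$.

Applying this to $X_{\mathcal G}\psi$ and to $h_i-\bar u$ gives statements 1 and 2. The set $u(W)$ is not null, so Sard's theorem gives statement 3 on a nonempty open part of $W$.

For a linear flow, the equations of $Z$ are affine in $(\xi,u)$. Take an interval of $t$ on which their linear parts have maximal rank. Over this interval, $Z$ is an open part of an analytic family of affine spaces, and each fiber projects onto all positive $u$. This part of $Z$ serves as $W$. □

Next we splice two points of $W$. Agents 2 and 3 will act as ports. For $\alpha\in\{2,3\}$ and $l\ge4$, define on $W$

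$$v^\alpha_l=f_\alpha^{\{1,l\}}-f_\alpha^{\{1\}}\in\mathbb R^d .$$

This vector depends only on $t,\zeta_1,\zeta_\alpha,\zeta_l$. Let $\mathcal S$ be the star centered at agent 1. The difference

$$X_{\mathcal S+\{\alpha,l\}}-X_{\mathcal S} \tag{10}$$

is tangent to $W$. Its $\xi_\alpha$-component is $v^\alpha_l$, and its only other component that can be nonzero is that of $\xi_l$. For a set $I$ of agents, let $\pi_I$ be the projection onto $(t,(\zeta_i)_{i\in I})$.

**Lemma 3.5.** Let $C\supset\{1,2,3\}$, $D_2\ne\emptyset$ and $D_3\neq\emptyset$ be disjoint sets of agents. Suppose that one of the following holds.

(a) For $\alpha\in\{2,3\}$, $l\in D_\alpha$, and all $p,p'\in W$ with $\pi_Cp=\pi_Cp'$,
$$v^\alpha_l(p')\in\operatorname{span}\{v^\alpha_j(p):j\in D_\alpha\}.$$

(b) Each fiber of $W$ over $t$ is open in an affine space.

Then

$$n\big(N-|C|-|D_2|-|D_3|\big)\le d\,|C| . \tag{11}$$

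*Proof.* Both hypotheses pass to open subsets of $W$. By the rank theorem, we may shrink $W$ so that every $W_I=\pi_I(W)$ is a submanifold and every $\pi_I:W\to W_I$ is a submersion.

Split the agents outside $C$ into $A\supset D_2$ and $B\supset D_3$. Choose $l_2\in D_2$ and $l_3\in D_3$, and form the following tree $\mathcal T$. Agent 1 is joined to the rest of $C$. Agent $l_2$ is joined to agent 2 and to the rest of $A$. Agent $l_3$ is joined to agent 3 and to the rest of $B$.

For $p,p'\in W$ with $\pi_Cp=\pi_Cp'$, let $p''$ be the point that agrees with $p$ on $C\cup A$ and with $p'$ on $C\cup B$. The set $H\subset\mathcal O$ of all such points is the fiber product of the submersions $W_{C\cup A}\to W_C$ and $W_{C\cup B}\to W_C$. It is a submanifold, and a vector is tangent to it exactly when its two projections are tangent to $W_{C\cup A}$ and $W_{C\cup B}$.

*The field $X_{\mathcal T}$ is tangent to $H$.* Agent 3 is the only member of $C\cup A$ with a neighbor in $B$. Hence

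$$\pi_{C\cup A}X_{\mathcal T}(p'')=\pi_{C\cup A}X_{\mathcal T}(p)+\iota\big(v^3_{l_3}(p')-v^3_{l_3}(p)\big), \tag{12}$$

where $\iota$ places a vector in the $\xi_3$-component. The first term is tangent to $W_{C\cup A}$ at $\pi_{C\cup A}p$. So is $\iota v^3_j(p)$ for every $j\in D_3$, since it is the projection of (10) and $j\notin C\cup A$.

Under (a), $\iota v^3_{l_3}(p')$ is a linear combination of these vectors. Under (b), it is tangent at $\pi_{C\cup A}p'$ to the fiber of $W_{C\cup A}$ over $t$, and the tangent space of that fiber is the same at $\pi_{C\cup A}p$. In both cases (12) is tangent to $W_{C\cup A}$. The same argument with agent 2 applies to $C\cup B$.

*The outputs cannot correct themselves.* Each agent lies, together with its neighbors in $\mathcal T$, either in $C\cup A$ or in $C\cup B$. Thus $X_{\mathcal T}h_i(p'')$ equals $X_{\mathcal T}h_i(p)$ or $X_{\mathcal T}h_i(p')$, and both vanish by Lemma 3.4. The solution from $p''$ under the fixed graph $\mathcal T$ initially stays in $H$, so its outputs are initially constant. By analyticity they are constant for as long as it stays in $\mathcal O$. These constants are positive, so it never leaves $\mathcal O$.

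Since the flow solves the problem, we obtain $\bar u(p'')=h_1(p'')=h_1(p)=\bar u(p)$. Equivalently,

$$\pi_Cp=\pi_Cp'\quad\Longrightarrow\quad\sum_{i\in B}u_i(p)=\sum_{i\in B}u_i(p'). \tag{13}$$

*Counting dimensions.* Let $R$ be the set of agents outside $C\cup D_2\cup D_3$. For $k\in R$, apply (13) with $B=D_3$ and with $B=D_3\cup\{k\}$. This shows that $u_k$ is constant on the fibers of $\pi_C$ in $W$. Therefore the rank of $(t,(u_i)_{i\in C\cup R})$ on $W$ is at most that of $\pi_C$.

The map $(t,u)$ is a submersion on $W$, because $u$ is one and $X_{\mathcal T}$ changes $t$ but not $u$. It follows that

$$1+n(|C|+|R|)\le1+(n+d)|C| ,$$

which is (11). □

It remains to find a small set $C$ satisfying (a).

**Theorem 3.6.** Every analytic flow with $d$ states that solves the problem for the data (3) satisfies

$$n(N-4d-3)\le d(2d+3). \tag{14}$$

In particular, if $n\le N$, then $d\ge\sqrt{nN}/5-1$.

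*Proof.* We may assume $N\ge4d+3$. Shrink $W$ so that every subfamily of $(v^2_l)_l$ and of $(v^3_l)_l$ has constant rank on it. Choose disjoint sets $E_2,E_3\subset\{4,\dots,N\}$ of $2d$ agents each.

Apply Lemma 2.1 to $(v^\alpha_l)_{l\in E_\alpha}$ at one point of $W$. It gives disjoint sets $C_\alpha,D_\alpha\subset E_\alpha$, with $|C_\alpha|\le d$ and $D_\alpha\ne\emptyset$, whose vectors have the same span. The ranks are constant, so the two spans agree at every point of $W$.

Put $C=\{1,2,3\}\cup C_2\cup C_3$. For $j\in C_\alpha$, the vector $v^\alpha_j(p)$ depends only on $\pi_Cp$. Hence the span of $\{v^\alpha_j(p):j\in D_\alpha\}$ also depends only on $\pi_Cp$, which proves (a). Since $|C|\le2d+3$ and $|C|+|D_2|+|D_3|\le4d+3$, inequality (11) gives (14).

Finally, let $s=\sqrt{nN}\ge n$. Then (14) implies $s^2\le2(d+1)^2+4s(d+1)$. If $d+1<s/5$, the right-hand side is less than $22s^2/25$, a contradiction. □

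### 3.4. Linear flows and flows that come to rest

Algorithm (7) contains the products $a_j^Tc_{jl}$, and its probes never stop moving. Features of both kinds are unavoidable.

**Theorem 3.7.** Suppose that a flow with $d$ states solves the problem for the data (3).

1. If it is linear, then $3d\ge n(N-5)$.
2. If there is a continuous map $u\mapsto\xi^*(u)$ such that the constant $\xi^*(u)$ is a solution for every connected graph, then $2d\ge n(N-2)$. Analyticity is not needed here.

Conversely, under Assumptions 1–2, a flow with $n(N+1)$ states solves the problem and has both properties.

*Proof.* For statement 1, assume $N\ge5$ and use Lemma 3.5(b) with $C=\{1,2,3\}$, $D_2=\{4\}$ and $D_3=\{5\}$.

For statement 2, fix $u_1$ and $u_2$. Suppose that the data $u$ and $u'$ give the same pair $(\xi_1^*,\xi_2^*)$. For $k\ge3$, take the tree in which $k$ is joined to agent 2 and all remaining agents, including 2, are joined to agent 1. In the equilibrium for $u$, replace the state and data of agent $k$ by those for $u'$.

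Agents 2 and $k$ now see exactly what they see in the equilibrium for $u'$. All others see what they see in the equilibrium for $u$. The result is a constant solution on which $z_1=\bar u$, so correctness forces $u_k'=u_k$. The continuous map $(u_3,\dots,u_N)\mapsto(\xi_1^*,\xi_2^*)$ is thus injective, and invariance of domain gives the bound.

For the converse, remove $a,b,c$ from (7), and let $w_i$ consist of $N$ blocks $w_{ik}\in\mathbb R^n$ with

$$\dot w_{ik}=-\sum_{j\in J_i}(w_{ik}-w_{jk})+\delta_{ik}\big(F_k(x_k)-w_{ik}\big).$$

Let $\Sigma$ add these blocks. The proof of Theorem 3.3 applies with $E_2$ omitted. This flow is linear, and its equilibrium $x_i=\bar u$, $w_{ik}=\bar u-u_k$ does not depend on the graph. □

We close this section with some comments on the scope of the results.

- The data (3) also describe the minimization of $\sum_i\|z-u_i\|^2$. The lower bounds therefore hold for every optimization or least squares flow of the form (2) that handles these costs and meets the same hypotheses. In particular, no analytic flow of a dimension independent of $N$ is bounded, exact and initialization-free on switching graphs.
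- The proof of Theorem 3.6 uses the bound $d$ only for $4d+3$ agents. Giving all other agents an arbitrarily large finite memory does not help.
- Fixing the graph [15], or prescribing the initial state [13], makes $2n$ states sufficient for averaging. The cost comes from requiring both kinds of robustness together.
- Theorem 3.6 does not cover flows that are nonanalytic at positive outputs, such as those with signum coupling [5]. Nor does it cover unbounded states, gains that vanish with time, or instantaneous exchanges over several hops.

## 4. EXAMPLES

The following illustrations are exact calculations rather than simulations.

Consider flow (4) with $n=1$, $N=3$ and $u=(1,2,3)$. On the path $1-2-3$, its equilibria have $x=(2,2,2)$ and $\lambda=(-1,0,1)$, up to a common shift of $\lambda$. If the edge $\{1,3\}$ now appears, then $\dot x=(2,0,-2)$, and the outputs leave the solution. Returning to the path for long enough between such events reproduces the error indefinitely. By Theorem 3.7, no linear modification of (4) with fewer than $n(N-5)/3$ states can solve the problem on $N$ agents.

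Table 1 evaluates (14), (5) and Theorem 3.7 for $n=1$.

| $N$ | analytic: necessary | algorithm (7): at most | linear: necessary | linear: sufficient |
|---|---|---|---|---|
| $10^2$ | 6 | 111 | 32 | 101 |
| $10^4$ | 69 | 1 101 | 3 332 | 10 001 |
| $10^6$ | 706 | 11 001 | 333 332 | 1 000 001 |

**Tab. 1.** States per agent vs. network size.

## 5. CONCLUSIONS

For $n\le N$, bounded, exact and initialization-free solution of positive definite LCPs on switching graphs has been shown to require order $\sqrt{nN}$ states per agent among analytic flows, and order $nN$ among linear flows. Both orders are attained, with exponential convergence under Assumption 1. Algorithm (7) is optimal in the order of its memory only: it uses labels and a clock, and no attempt has been made to optimize its rate. We do not know whether the square-root bound extends to all infinitely differentiable flows that converge exponentially, uniformly over all switching signals and over bounded sets of initial states.
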